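# Rate-Optimal Estimation of the Noise Standard Deviation in Any Dimension in Presence of Arbitrary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ independent $d$-dimensional observations of white Gaussian noise, to each of which an independent signal with unknown distribution is added with probability at most $p<1$. Pastor and Socheleau characterized the noise standard deviation, under a moment condition, by a limit in which $N$ and the minimum signal to noise ratio (SNR) both tend to infinity. The present paper gives a finite-sample theorem that needs neither moments nor large signals. At confidence level $1-\alpha\ge7/8$, and provided that $(1-p)N\ge40\log(1/\alpha)$, the minimax relative error, capped at one, is determined up to absolute constants for all $N$, $d$ and $p$. For fixed $\alpha$ and $p\in(0,1)$, its order is $1/(d\log N)$ when $d\le\log N$ and $1/(\sqrt d\,\log^{3/2}N)$ otherwise. For fixed $d$, it tends to zero if and only if $(1-p)(\log N)^{d/2}\to\infty$. When $p$ is bounded away from one, we also find its dependence on the minimum SNR, up to a constant factor in an exponent. A single estimator, which knows neither $p$ nor the SNR, achieves all the upper bounds.

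**Index Terms**

Noise level estimation, weak sparsity, minimax risk, adaptive estimation, noncentral chi-square mixtures, moment matching.

## I. INTRODUCTION

A radar, sonar or spectrum sensing receiver must usually learn its noise level from data that already contain signals. These data are often vectors, such as complex samples or the outputs of an array of sensors. The receiver does not know which vectors contain a signal or how the signals are distributed. Moreover, the signals may be weak and may occupy most of the observations.

Pastor and Socheleau [1, Theorem 1], building on [2], addressed this problem for signals with probabilities of presence at most $p<1$ and with a uniformly bounded moment. They showed that the noise standard deviation $\sigma_0$ is the only solution of a limit equation on censored sample moments, in which the sample size $N$ and then the minimum SNR tend to infinity. Their $d$-dimensional amplitude trimmed estimator (DATE) derives from this equation. The theorem provides no error bound and does not cover a fixed SNR.

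More is known for scalar observations. Cai and Jin [3] obtained optimal rates for smooth signal distributions. For arbitrary signals and $p$ below a small constant, Comminges, Collier, Ndaoud and Tsybakov [4, Proposition 7] proved that the minimax relative error has order $N^{-1/2}+p/\log(e+Np^2)$. Kotekal and Gao [5] extended this to $p<1/2$ and to an unknown noise mean. For a different scalar problem, the estimation of a location under one-sided shifts, Carpentier, Delattre, Roquain and Verzelen [6] found rates involving $\log^{-3/2}N$. Recently, near-polynomial rates were obtained in [7] for the variance of a Gaussian mixture whose mixing law has an isolated atom.

These results do not say what is gained when signals are present or absent in $d$ coordinates at once. For instance, with $p$ fixed, the scalar rate for the $Nd$ concatenated coordinates is only $1/\log(Nd)$. Theorem 1 below gives the minimax error for arbitrary signals, with constants independent of $N$, $d$, $p$ and the confidence level, under a lower bound on the expected number of noise-only observations. For $p$ bounded away from one, it also gives two-sided bounds at every minimum SNR. To our knowledge, the dependence on $d$, the behavior as $p\to1$ (even for $d=1$) and the SNR scale as a function of $(N,d,p)$ are new. In view of [7], we do not claim as new that a fixed separation yields near-polynomial rates in fixed dimension.

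Several of our tools come from earlier work. Maximizing a functional over a Kolmogorov neighborhood is Donoho's method [8], which Kim and Sen [9] applied to the largest Gaussian component of a distribution. A related selector appears in [7]. Polynomials in an exponential, evaluated through Laplace transforms, are used in [6]. Moment matching by duality is used in [6], [10], and moment matching by quadrature in [11].

Section II states the theorem. Section III constructs the estimator, and Section IV draws the consequences for weak or frequent signals. Section V lists what remains open. The appendices gather the classical results that we use and the proof of the theorem.

## II. THEORETICAL BACKGROUND

We first describe the model and the error criterion, and then state the main result.

### A. Preliminary material

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless otherwise stated. We write $x\asymp y$ when $cy\le x\le Cy$.

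Given $p\in[0,1)$ and $\rho\ge0$, let $\mathcal C(p,\rho)$ be the class of models in which $Y_1,\dots,Y_N$ are independent, $Y_n=\varepsilon_n\Lambda_n+X_n$, and, for some $\sigma_0>0$ and every $n$:

(A1) $\varepsilon_n\in\{0,1\}$, $\Lambda_n\in\mathbb R^d$ and $X_n\sim\mathcal N(0,\sigma_0^2I_d)$ are independent;

(A2) $P[\varepsilon_n=1]\le p$ and $\|\Lambda_n\|\ge\rho\sigma_0$ almost surely.

Thus $\rho$ is a lower bound on the minimum SNR, and the signals are arbitrary when $\rho=0$.

Fix $\alpha\in(0,1/8]$. The *risk* $\mathcal R(\tilde\sigma;p,\rho)$ of an estimator $\tilde\sigma$ is the infimum of those $r\ge0$ such that
$$P\big[\min\{1,|\tilde\sigma^2/\sigma_0^2-1|\}>r\big]\le\alpha$$
in every model of $\mathcal C(p,\rho)$. The *minimax risk* $\mathcal R^*(p,\rho)$ is the infimum of the risk over all estimators, including those that use $p$ and $\rho$.

Put $q=1-p$, $\ell=\log(1/q)$ and $N_\alpha=N/\log(1/\alpha)$. We assume that
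$$qN_\alpha\ge40.\tag{1}$$
The results involve the three quantities
$$L=\log(e+N_\alpha p^2),\qquad\omega=\frac{L^{3/4}}{(d+L)^{1/4}},\qquad\kappa=d\,(q^{-1/d}-1).\tag{2}$$
These definitions give
$$pe^{-L/2}\le N_\alpha^{-1/2},\qquad d\omega^2\ge\sqrt{d/2},\qquad\kappa\asymp\min(d,\ell)\,e^{\ell/d}.\tag{3}$$
Together with (1), they also give
$$\ell\le L\quad\text{and}\quad\log N_\alpha\le3L\qquad\text{if }p\ge1/2.\tag{4}$$

Let $a=d/2$, $W\sim\mathcal N(0,I_d)$ and $G=\|W\|^2/2$. The law $H$ of $G$ is the Gamma law with shape $a$. A law and its distribution function are denoted by the same letter. Given a law $Q$ on $[0,\infty)$ and $v>0$, let $Q_v$ be the law of $\|\theta+\sqrt vW\|^2/2$, where $\theta$ is independent of $W$ and $\|\theta\|^2/2\sim Q$. Then $(Q_v)_w=Q_{v+w}$.

Conditionally on $\|\theta\|^2/2=u$, the law $Q_v$ is that of $v$ times a Gamma variable with shape $a+K$, where $K$ is Poisson with mean $u/v$. This standard representation has three consequences:

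(P1) $Q_v$ is stochastically larger than the law of $vG$;

(P2) $\int e^{-tx}\,dQ_1(x)=(1+t)^{-a}\int e^{-ut/(1+t)}\,dQ(u)$ for $t\ge0$;

(P3) the density of $Q_v$ is $x^{a-1}e^{-x/v}$ times a non-decreasing function of $x$.

### B. A minimax theorem

**Theorem 1:** *There exist absolute constants $c,C>0$ and an estimator $\hat\sigma$, computed from $\|Y_1\|,\dots,\|Y_N\|$, $d$ and $\alpha$ only, such that the following holds for all $N,d\ge1$, $\alpha\in(0,1/8]$ and $p\in[0,1)$ satisfying (1).*

*(i) For arbitrary signals,*
$$c\,\psi\le\mathcal R^*(p,0)\le\mathcal R(\hat\sigma;p,0)\le C\psi,\qquad\psi=\min\Big\{1,\ \frac1{\sqrt{N_\alpha d}}+\frac{p+\kappa^2}{d\omega^2}\Big\}.\tag{5}$$

*(ii) If $p\le p_0<1$, then, for every $\rho\ge0$,*
$$c\Big(\frac1{\sqrt{N_\alpha d}}+\frac{p\,e^{-C\rho\omega}}{d\omega^2}\Big)\le\mathcal R^*(p,\rho)\le\mathcal R(\hat\sigma;p,\rho)\le C_{p_0}\Big(\frac1{\sqrt{N_\alpha d}}+\frac{p\,e^{-c\rho\omega}}{d\omega^2}\Big),\tag{6}$$
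*where $C_{p_0}$ depends on $p_0$ only.*

*(iii) In every model of $\mathcal C(p,0)$, $P[\hat\sigma\ge\sigma_0]\ge1-\alpha$.*

**Proof:** See Appendix B.

The term $(N_\alpha d)^{-1/2}$ is the error incurred when there is no signal. The other term is the price of the unknown signals, and Table I gives its order in (5).

**Table I.** Order of $(p+\kappa^2)/(d\omega^2)$.

| | $d\le L$ | $d\ge L$ |
|---|---|---|
| $p\le1/2$ | $p/(dL)$ | $p/(\sqrt d\,L^{3/2})$ |
| $p\ge1/2$ and $\ell\le d$ | $\ell^2/(dL)$ | $\ell^2/(\sqrt d\,L^{3/2})$ |
| $\ell>d$ | $d\,q^{-2/d}/L$ | excluded by (4) |

For $d=1$, the first row gives the rate of [4], [5]. The last column is the one-sided location rate of [6] divided by $\sqrt d$. Heuristically, when $d$ is large, $\|Y_n\|^2$ is nearly Gaussian, the noise level acts on it as a location parameter, and signals shift it to the right. The two scalar rates thus appear as the two ends of one formula, with a transition at $d\asymp L$.

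Theorem 1 does not rely on the criterion of [1], which is inexact at any finite threshold. Indeed, even for noise alone, the mean of the norms below a threshold $\tau$ tends to $E[\|X_1\|\mid\|X_1\|\le\tau]<E\|X_1\|$.

## III. THE LARGEST COMPATIBLE VARIANCE ESTIMATOR (LCVE)

Any variance below $\sigma_0^2$ can explain the data, since part of the noise can be attributed to the signals. The estimator exploits the fact that a variance well above $\sigma_0^2$ cannot. Section III-A prepares the quantitative form of this statement, and Section III-B defines the estimator.

### A. Preliminary results

The first lemma passes from the noisy laws to the noiseless ones, uniformly in $d$. For $L\ge30$, set
$$m=\lfloor L/30\rfloor,\qquad h=\frac1{4m}\sqrt{\frac L{d+L}},\qquad\text{so that}\quad m^2h\asymp\omega^2.\tag{7}$$

**Lemma 1:** *Let $L\ge30$. Let $Q$ and $R$ be laws on $[0,\infty)$ with $Q\{0\}\ge q$ and $\sup_x|Q_1(x)-R_1(x)|\le8N_\alpha^{-1/2}$. If $\Pi$ is a polynomial of degree at most $m$ with $|\Pi|\le5^m$ on $[0,1]$, then*
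$$\Big|\int\Pi(1-e^{-hu})\,d(Q-R)(u)\Big|\le200\,p\,e^{-L/16}.\tag{8}$$

**Proof:** Put $\eta=8N_\alpha^{-1/2}$ and $w(x)=|Q_1(x)-R_1(x)|$. Fix $s\in(0,mh]$, and set $t=s/(1-s)$ and $D=|\int e^{-su}\,d(Q-R)|$. By (P2) and integration by parts,
$$D\le(1+t)^a\int_0^\infty te^{-tx}w(x)\,dx.$$
For any real $x_0$, splitting the integral at $x_0$ bounds it by $\eta e^{-tx_0}+e^{tx_0}\int_0^\infty te^{-2tx}w(x)\,dx$. Optimizing over $x_0$ yields
$$D^2\le2\eta(1+t)^{2a}\int_0^\infty2te^{-2tx}w(x)\,dx.$$

By (P1), $w\le(H-Q_1)+(H-R_1)$. By (P2), the last integral is therefore at most
$$(1+2t)^{-a}\int(1-e^{-s'u})\,d(Q+R)(u),\qquad s'=\frac{2t}{1+2t}\le2s.$$
The integral against $Q$ is at most $p$. The integral against $R$ is at most $2\int(1-e^{-su})\,dR\le2(p+D)$. Since $(1+t)^2/(1+2t)\le e^{t^2}$, we get $D^2\le2\eta e^{at^2}(3p+2D)$. Hence
$$D\le4\eta e^{at^2}+\big(6p\eta e^{at^2}\big)^{1/2}.$$
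Now $t\le2mh$ gives $at^2\le L/8$, and $N_\alpha p^2\ge e^L/2$ gives $\eta\le12pe^{-L/2}$. Thus $D\le57pe^{-3L/16}$.

Finally, expand $\Pi(1-z)=\sum_{i\le m}b_iT_i(2z-1)$ in Chebyshev polynomials, with $|b_i|\le2\cdot5^m$. The coefficients of $T_i(2z-1)$ alternate in sign, so their absolute values sum to $T_i(3)\le6^i$. The absolute values of the coefficients of $\Pi(1-z)$ thus sum to at most $3\cdot30^m\le3e^{L/8}$. Take $z=e^{-hu}$ and apply the bound on $D$ with $s=h,2h,\dots,mh$. ∎

The polynomials to which we apply Lemma 1 are built from the Fejér kernel.

**Lemma 2:** *For $k\ge2$, let $K_k$ be the polynomial of degree $k-1$ defined by $K_k(\sin^2\phi)=\sin^2(k\phi)/(k\sin\phi)^2$. Then $K_k(0)=1$ and, for $y\in(0,1]$,*
$$0\le K_k(y)\le\min\{1,1/(k^2y)\},\qquad1-K_k(y)\ge\tfrac1{10}\min\{1,k^2y\}.$$

**Proof:** Only the last inequality needs an argument. Let $y=\sin^2\phi$ with $0<\phi\le\pi/2$. If $\phi\ge\pi/(2k)$, then $k\sin\phi\ge\sqrt2$ and $K_k(y)\le1/2$. Otherwise, Fejér's identity gives
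$$1-K_k(y)=\frac2{k^2}\sum_{|i|<k}(k-|i|)\sin^2(i\phi)\ge\frac{8\phi^2}{\pi^2}\cdot\frac{k^2-1}6\ge\frac{k^2y}{\pi^2}.\qquad∎$$

### B. The LCVE

**Input:** the observations $Y_1,\dots,Y_N$ and the level $\alpha$, with $N_\alpha\ge40$.

**Output:** the estimate $\hat\sigma$.

1) **[Distribution]:** Compute the empirical distribution function $\hat F$ of the values $\|Y_n\|^2/2$, and the number $x_*$ such that $H(x_*)=e^{-3}/N_\alpha$.

2) **[Compatibility]:** Call $v>0$ *compatible* if $\hat F(vx_*)<1/N_\alpha$ and if some law $Q'$ on $[0,\infty)$ satisfies $\sup_x|\hat F(x)-Q'_v(x)|<4N_\alpha^{-1/2}$.

3) **[Value]:** Let $\hat\sigma^2$ be the supremum of the compatible values, or $0$ if there is none.

For a given $v$, compatibility is an open condition on the data, so $\hat\sigma$ is measurable. It is also scale equivariant, so we analyze it with $\sigma_0=1$.

**Lemma 3:** *Consider a model of $\mathcal C(p,\rho)$ with $\sigma_0=1$, and assume (1). Let $Q$ be the average over $n$ of the laws of $\varepsilon_n\|\Lambda_n\|^2/2$. With probability at least $1-\alpha$, the value $1$ is compatible and every compatible value $1+\delta>1$ has the following two properties:*
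$$\frac\delta{1+\delta}\le C\sqrt{\frac{\log N_\alpha}d},\tag{9}$$
$$\sup_x|Q_1(x)-R_1(x)|\le8N_\alpha^{-1/2}\quad\text{for some law of the form }R=Q'_\delta.\tag{10}$$

**Proof:** Put $\lambda=\log(1/\alpha)=N/N_\alpha>2$, and note that $E\hat F=Q_1$. We check that each of the following events fails with probability at most $\alpha^2$.

- *The event $\sup|\hat F-Q_1|<4N_\alpha^{-1/2}$.* Symmetrization and Doob's $L^2$ inequality for the simple random walk give $E\sup|\hat F-Q_1|\le4/\sqrt N<3N_\alpha^{-1/2}$. By the bounded differences inequality, a further deviation of $N_\alpha^{-1/2}$ has probability at most $e^{-2\lambda}$.
- *The event $N\hat F(x_*)<\lambda$.* By (P1), this count has mean at most $e^{-3}\lambda$. Chernoff's bound gives a failure probability of at most $e^{-2\lambda}$.
- *The event $N\hat F(a)\ge\lambda$.* By (11) in Appendix A, this count has mean $\mu\ge Nq/2\ge20\lambda$. The failure probability is at most $e^{-\mu/8}\le e^{-2\lambda}$.

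Since $3\alpha^2\le\alpha$, we may assume that all three events hold. Then $1$ is compatible, and (10) follows from the triangle inequality and $Q'_{1+\delta}=(Q'_\delta)_1$. Moreover, a compatible value satisfies $(1+\delta)x_*<a$, whereas (11) gives $x_*\ge a-\sqrt{2a(3+\log N_\alpha)}$. This proves (9). ∎

**Remark 1:** The DATE takes a lower bound on the SNR as an input and is designed for $p\le1/2$. The LCVE uses neither $\rho$ nor $p$.

**Remark 2:** The proofs of the upper bounds use only the independence of the $Y_n$ and two properties of $Q$: it has mass at least $q$ at $0$, and it is carried by $\{0\}\cup[\rho^2/2,\infty)$. By conditioning, these bounds also hold for mutually dependent signals and occurrences, provided that they are jointly independent of the white noise and that at most $pN$ signals are present.

## IV. APPLICATION TO WEAK OR FREQUENT SIGNALS

We first return to the setting of [1, Theorem 1], without its moment assumption and without its limit in the SNR.

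**Corollary 1:** *Fix $d$, $p<1$ and $\rho\ge0$, and let $(Y_n)_{n\ge1}$ be independent observations satisfying (A1) and (A2). Let $\hat\sigma_N$ be the LCVE of the first $N$ observations with $\alpha=N^{-2}$. Almost surely, for all large $N$,*
$$0\le\frac{\hat\sigma_N^2}{\sigma_0^2}-1\le C_p\,\frac{e^{-c\rho\sqrt{\log N}}}{d\log N}.$$

**Proof:** We may increase $p$ so that $p\ge1/2$. Then $\omega^2\sim\log N$, and the first term of the upper bound in (6) is negligible. Apply Theorem 1 (ii), (iii) and the Borel–Cantelli lemma. ∎

The next result says exactly how far the weak sparsity assumption can be relaxed in fixed dimension.

**Corollary 2:** *Fix $d$ and $\alpha$, and let $p_N\in[0,1)$. Then $\mathcal R^*(p_N,0)\to0$ if and only if $(1-p_N)(\log N)^{d/2}\to\infty$.*

**Proof:** For $p\ge1/2$ satisfying (1), the risk in (5) has order $\min\{1,q^{-2/d}/\log N\}$, with constants depending on $d$ and $\alpha$. The other values of $p$ are covered because $\mathcal R^*(p,0)$ is non-decreasing in $p$. ∎

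Finally, we locate the SNR at which the signals stop affecting the order of the error.

**Corollary 3:** *Fix $\alpha$ and $p\in(0,1)$, and put $\rho_N=\{L(d+L)\}^{1/4}$. There are absolute constants $c',C'>0$ such that the following holds for all large $N$ and every $d$. If $\rho\ge C'\rho_N$, then $\mathcal R^*(p,\rho)$ has order $(Nd)^{-1/2}$, with constants depending on $p$ and $\alpha$. If $\rho\le c'\rho_N$, then $\mathcal R^*(p,\rho)\ge N^{1/4}(Nd)^{-1/2}$.*

**Proof:** We have $\rho_N\omega=L$. With the constants of (6), take $C'=1/(2c)$ and use (3) for the first claim. For the second, take $c'=1/(8C)$ and use $\sqrt d\,\omega^2\le L^{3/2}$. ∎

## V. CONCLUSION AND PERSPECTIVES

Under condition (1), the optimal accuracy for estimating the noise level among arbitrary signals is now known up to absolute constants, in every dimension and for every bound on the probabilities of presence. The norms of the observations suffice to attain it.

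The two constants in the exponents of (6) do not match, so (6) determines the effect of the SNR only up to a constant rescaling of $\rho$. We have not determined the risk when $\rho>0$ and $p\to1$ simultaneously. The numerical constants of the LCVE were chosen to simplify the proofs. Its efficient implementation and its comparison with the DATE at moderate sample sizes remain to be studied.

## APPENDIX A: SOME CLASSICAL RESULTS

### A. Gamma distribution

For $0<z\le1$ and $t>0$,
$$z^a/2\le H(az)\le(ez)^a,\qquad H(a-\sqrt{2at})\le e^{-t}.\tag{11}$$
The upper bounds are Chernoff bounds. The lower bound follows from $H(az)\ge z^aH(a)$ and from the fact that the median of a Gamma law is below its mean.

### B. Polynomial inequalities

For $x\ge1$, the Chebyshev polynomial $T_k(x)$ lies between $\frac12(x+\sqrt{x^2-1})^k$ and $(x+\sqrt{x^2-1})^k$. A polynomial $f$ of degree at most $k$ satisfies Chebyshev's growth bound
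$$|f(y)|\le(4y)^k\max_{[0,1]}|f|,\qquad y\ge1.\tag{12}$$
It also satisfies the weighted Markov inequality [12], [13]: for every $b>0$,
$$\sup_{r\in\mathbb R}|f'(r)|e^{-br^2/2}\le C\sqrt{kb}\,\sup_{r\in\mathbb R}|f(r)|e^{-br^2/2}.\tag{13}$$

### C. Gauss–Radau quadrature

Write $\mu_k(R)=\int u^k\,dR(u)$. Let $R$ have a density on $(0,\infty)$ and finite moments of all orders, and let $J\ge1$. There is a law $Q$ carried by $0$ and $J$ positive points such that $\mu_k(Q)=\mu_k(R)$ for $k\le2J$ [14].

Moreover, $\mu_k(Q)\le\mu_k(R)$ for $k>2J$. Indeed, the Hermite interpolant of $u^k$ with a simple node at $0$ and double nodes at the $J$ points has degree at most $2J$. By the remainder formula, it lies below $u^k$ on $[0,\infty)$.

### D. Bretagnolle–Huber inequality

For two laws $\mathbb P,\mathbb P'$ and any event $E$, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12\exp\{-\mathrm{KL}(\mathbb P'\|\mathbb P)\}$, where KL is the Kullback–Leibler divergence [15, Chap. 2].

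## APPENDIX B: PROOF OF THEOREM 1

Statement (iii) is contained in Lemma 3. In Parts A and B, we take $\sigma_0=1$, work on the event of that lemma and fix a compatible value $1+\delta>1$, with $Q$ and $R$ as in (10). It suffices to bound $\min\{1,\delta\}$, which is at most $2\delta/(1+\delta)$. Parts C to E prove the lower bounds.

### A. Upper bound in (ii)

In this part, constants may depend on $p_0$, except those implied by $\asymp$ and those in exponents. Put $\beta=(1-p_0)/5$, and let $L_0$ be a sufficiently large constant.

*Case 1: $L\ge L_0$ and $\rho\omega\le3L$.* With the notation (7), set
$$k=\lfloor m/3\rfloor,\qquad y_0=1-e^{-h\rho^2/2},\qquad\tau=k\sqrt{y_0}.$$
Since $h\rho^2\asymp(\rho\omega/L)^2$ is bounded, we have $y_0\asymp h\rho^2$ and $\tau\asymp\rho\omega$. Consider
$$\Pi(y)=\big(1-K_k(y)\big)\big(1+\beta\,T_k(1+y_0-y)^2\big).$$
Its degree is at most $m$, and $0\le\Pi\le1+16^k\le5^m$ on $[0,1]$. Furthermore, $\Pi(0)=0$ and $\Pi\le1+\beta$ on $[y_0,1]$. Hence $\int\Pi(1-e^{-hu})\,dQ\le p(1+\beta)$. For $L_0$ large, Lemma 1 yields
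$$\int\Pi(1-e^{-hu})\,dR(u)\le p(1+2\beta).\tag{14}$$

We claim that
$$\Pi(y)\ge\min\{1-\beta,Ay\}\quad\text{on }[0,1],\qquad A=ck^2e^\tau.\tag{15}$$
If $k^2y\ge1/\beta$, then $\Pi(y)\ge1-K_k(y)\ge1-\beta$. If $k^2y<1/\beta$, Lemma 2 gives $1-K_k(y)\ge\beta k^2y/10$, and it remains to bound the second factor of $\Pi$ below by $ce^\tau$. When $y\le y_0/2$, this follows from
$$T_k(1+y_0-y)^2\ge\tfrac14(1+\sqrt{y_0})^{2k}\ge\tfrac14e^\tau.$$
When $y>y_0/2$, it follows from $\tau^2<2/\beta$. This proves (15).

Let $z=\beta^2/e$. By (P1) and (11), $R$ gives mass at least $1-\beta$ to $[\delta az,\infty)$. From (14) and (15),
$$(1-\beta)\min\{1-\beta,\ A(1-e^{-h\delta az})\}\le p(1+2\beta).$$
Since $p(1+2\beta)\le1-3\beta<(1-\beta)^2$, the minimum is attained by its second argument. Thus $1-e^{-h\delta az}\le2p/A$. For $L_0$ large, $A\ge4$, and so $h\delta az\le4p/A$. By (7),
$$\delta\le C\,\frac{p\,e^{-c\rho\omega}}{d\omega^2}.$$

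*Case 2: $L<L_0$ or $\rho\omega>3L$.* Write $Q_1=\pi_0H+S$, where $\pi_0=Q\{0\}\ge1-p_0$ and $S$ is a non-negative measure of mass at most $p$. We first show that
$$S([0,a+2\sqrt a])\le CN_\alpha^{-1/2}.\tag{16}$$
If $L<L_0$, this follows from (3). Otherwise, take $t=\sqrt{L/(d+L)}=\omega^2/L\le1$, so that $at^2\le L/2$ and $t\rho^2\ge9L$. Markov's inequality and (P2) bound the left side of (16) by
$$p\exp\big(2t\sqrt a+at^2/2-t\rho^2/4\big)\le p\exp\big(\sqrt{2L}-2L\big)\le pe^{-L/2},$$
and (3) applies again.

Let $I_1=[0,a]$ and $I_2=(a+\sqrt a,a+2\sqrt a]$. The masses $H(I_i)$ are positive for each $d$ and have positive limits as $d\to\infty$. They are therefore bounded below by an absolute constant. By (10) and (16), both ratios $R_1(I_i)/H(I_i)$ lie within $CN_\alpha^{-1/2}$ of $\pi_0$.

On the other hand, $R_1=Q'_{1+\delta}$. By (P3), $dR_1/dH$ is $e^{x\delta/(1+\delta)}$ times a non-decreasing function, so
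$$\frac{R_1(I_2)}{H(I_2)}\ge\exp\Big(\frac{\sqrt a\,\delta}{1+\delta}\Big)\frac{R_1(I_1)}{H(I_1)}.$$
If $N_\alpha$ exceeds a large constant, it follows that $\delta/(1+\delta)\le C(N_\alpha d)^{-1/2}$. For smaller $N_\alpha$, the same bound follows from (9). The upper bound in (6) is proved.

### B. Upper bound in (i)

For $p\le1/2$, use Part A with $p_0=1/2$ and $\rho=0$. Let now $p>1/2$, and put
$$j=\min(d,\lceil\ell\rceil),\qquad\bar\kappa=jq^{-1/j}.$$
Then $\bar\kappa\ge\max(1,\ell)$, and $\bar\kappa\asymp\kappa$ by (3). Let $c_1$ be a small absolute constant. If $\bar\kappa>c_1L$, then
$$\frac{\kappa^2}{d\omega^2}\ge\frac{c\sqrt{L(d+L)}}d\ge c\sqrt{L/d},$$
and (9) and (4) give the result.

Suppose that $\bar\kappa\le c_1L$. Then $L\ge1/c_1$ and $\ell\le c_1L$. For $c_1$ small enough, we have $200e^{-L/16}\le q/4$, and $k=\lfloor m/j\rfloor$ satisfies $k\ge3q^{-1/j}$. Apply Lemma 1 to $\Pi=K_k^{\,j}$. Since $\Pi\ge0$ and $\Pi(0)=1$, we obtain
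$$\int\Pi(1-e^{-hu})\,dR(u)\ge3q/4.$$
Lemma 2 and the inequality $1-e^{-hu}\ge\frac12\min(1,hu)$ give
$$\Pi(1-e^{-hu})\le\min\{1,(k^2hu/2)^{-j}\}+(2/k^2)^j,$$
and the last term is at most $q/4$.

Put $\gamma=k^2h\delta a/2$. Since $j/2\le a$, (11) implies $H(az)\le(ez)^{j/2}$ for all $z>0$. By (P1),
$$\frac q2\le E\min\{1,(\gamma G/a)^{-j}\}=\int_0^1H\Big(\frac{a\,t^{-1/j}}\gamma\Big)dt\le2\Big(\frac e\gamma\Big)^{j/2}.$$
Thus $\gamma\le16e\,q^{-2/j}$. As $k^2h\asymp\omega^2/j^2$, we conclude that $\delta\le C\kappa^2/(d\omega^2)$.

### C. Reduction of the lower bounds to moment matching

Let $0<\delta\le1$. Let $Q$ and $Q'$ now be any two laws on $\{0\}\cup[2\rho^2,\infty)$ with mass at least $q$ at $0$. Take rotation invariant vectors $\theta$ and $\theta'$, independent of $W$, with $\|\theta\|^2/2\sim Q$ and $\|\theta'\|^2/2\sim Q'$. Let $\mathbb P$ and $\mathbb P'$ be the laws of $\theta+W$ and $\theta'+\sqrt{1+\delta}\,W$. Independent samples from these laws are models of $\mathcal C(p,\rho)$ with noise variances $1$ and $1+\delta$.

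No number is within relative error $\delta/4$ of both variances. Since $\frac12\alpha^{1/4}>2\alpha$, the Bretagnolle–Huber inequality shows that
$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le\frac1{4N_\alpha}\quad\Longrightarrow\quad\mathcal R^*(p,\rho)\ge\frac\delta4.\tag{17}$$
With $\theta=\theta'=0$, the divergence is at most $d\delta^2/4$. Hence
$$\mathcal R^*(p,\rho)\ge\tfrac14(N_\alpha d)^{-1/2}.\tag{18}$$

For the remaining terms, assume $p>0$ and set
$$J=\lceil L\rceil,\qquad M=\frac{\sqrt{J(d+J)}}{100},\qquad\bar r=\sqrt{2M}.$$
Then $J/\bar r\asymp\omega$ and $M/(d+J)\asymp\sqrt{L/(d+L)}$.

**Lemma 4:** *Let $Q$ and $Q'$ be as above, with $Q'$ carried by $[0,M]$ and $Q\{0\}\ge e^{-L}$. Let $0<\delta\le pM/(d+J)$ and $R=Q'_\delta$. Suppose that $\mu_k(Q)=\mu_k(R)$ for $k\le J$, and that $\mu_k(Q)\le\max\{pM^k,\mu_k(R)\}$ for $k>J$. Then $\mathcal R^*(p,\rho)\ge\delta/4$.*

**Proof:** Let $\varphi$ be the density of $W$, and write $(a)_k=a(a+1)\cdots(a+k-1)=EG^k$. For $y,y'\in\mathbb R^d$,
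$$\int\frac{\varphi(x-y)\varphi(x-y')}{\varphi(x)}\,dx=e^{\langle y,y'\rangle}.$$
The average of the right side over the direction of $y$ is $\sum_k(uu')^k/(k!(a)_k)$, where $u=\|y\|^2/2$ and $u'=\|y'\|^2/2$.

Both $\mathbb P$ and $\mathbb P'$ are rotation invariant location mixtures of $\varphi$, for which $u$ has law $Q$ and $R$ respectively. The density of $\mathbb P$ is at least $e^{-L}\varphi$. Bounding KL by the chi-square divergence gives
$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le e^L\sum_{k>J}\frac{(\mu_k(R)-\mu_k(Q))^2}{k!\,(a)_k},\tag{19}$$
where the expansion of the square is justified by the following bounds.

Since $\|\theta'+\sqrt\delta W\|^2\le4\max\{\|\theta'\|^2,\delta\|W\|^2\}$, both $\mu_k(R)$ and $\mu_k(Q)$ lie between $0$ and $p(4M)^k+(4\delta)^k(a)_k$. From $k!\ge(k/e)^k$ and $(a)_k\ge\max\{a^k,k!/2^k\}$, we get
$$k!\,(a)_k\ge\{k(d+k)/22\}^k.$$
Also, $(a)_k/k!\le\{e(d+J)/J\}^k$ for $k>J$. The $k$th term in (19) is thus at most
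$$2p^2\Big(\frac{352M^2}{J(d+J)}\Big)^k+2\Big(\frac{16e\,\delta^2(d+J)}J\Big)^k\le4p^2e^{-3k}.$$
Summing gives $\mathrm{KL}\le\frac14p^2e^{-2L}\le1/(4N_\alpha)$, and (17) applies. ∎

### D. Lower bound in (ii)

The argument is valid for every $p\in(0,1)$. If $4\rho>\bar r$, then $\rho\omega\ge cL$, and the bound follows from (3) and (18) for $C$ large enough. We therefore assume that $4\rho\le\bar r$.

Put $b=4J/M$ and $\|F\|_b=\sup_r|F(r)|e^{-br^2/2}$. By (13), every polynomial $F$ of degree at most $2J$ satisfies
$$\|F'\|_b\le C_1\omega\|F\|_b.\tag{20}$$
Given a nonzero polynomial $f$ of degree at most $J$, write
$$F(r)=f(r^2/2),\qquad S(f)=\max_{2\rho^2\le u\le M}|f(u)|e^{-bu}.$$

*Step 1: we prove that*
$$\|F\|_b\le Ce^{C\rho\omega}S(f).\tag{21}$$
On $[0,M/4]$, we have $|f|\le e^J\|F\|_b$. For $y=4u/M\ge4$, (12) then gives
$$|f(u)|e^{-bu}\le(4ye^{1-y})^J\|F\|_b\le0.8\,\|F\|_b.$$
The supremum defining $\|F\|_b$ is hence attained at some $r_*\in[0,\bar r]$. If $r_*\ge2\rho$, then (21) is immediate.

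Otherwise, interpolate $F$ at the points $2\rho(1+i/k)$, $0\le i\le k$, which belong to $[2\rho,\bar r]$. At $r_*$, the absolute values of the Lagrange basis polynomials sum to at most $(4k)^k/k!\le(4e)^k$. On $[0,4\rho]$, we have $br^2/2\le2b\bar r\rho\le C_2\rho\omega$. The interpolation remainder formula and (20) give
$$\|F\|_b\le|F(r_*)|\le e^{C_2\rho\omega}\Big[(4e)^kS(f)+\Big(\frac{4eC_1\rho\omega}{k+1}\Big)^{k+1}\|F\|_b\Big].$$
With $k=\lceil(4e^2C_1+C_2)\rho\omega\rceil$, the coefficient of $\|F\|_b$ on the right is at most $1/e$. This proves (21).

*Step 2: we bound the effect of additional noise.* Half the Laplacian acts on radial polynomials by
$$\mathcal LF=\tfrac12\big(F''+(d-1)F'/r\big).$$
As $F$ is even, $F'(r)/r=F''(r')$ for some $|r'|\le|r|$. Hence $\|\mathcal LF\|_b\le\frac d2C_1^2\omega^2\|F\|_b$. Moreover, $EF(\|y+\sqrt\delta W\|)=(e^{\delta\mathcal L}F)(\|y\|)$, the exponential series being finite. If $C_1^2\delta d\omega^2\le1$, then every law $Q'$ on $[0,M]$ satisfies
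$$\Big|\int f\,dQ'_\delta-\int f\,dQ'\Big|\le C_1^2\,\delta d\omega^2\,\|F\|_b\int e^{bu}\,dQ'(u).\tag{22}$$

*Step 3: we match the moments.* Let $\mathcal K$ be the set of laws obtained from a non-negative measure $\nu$ on $[2\rho^2,M]$ with $\int e^{bu}\,d\nu\le p/2$ by placing the missing mass at $0$. The two sets
$$\{(\mu_k(Q))_{1\le k\le J}:Q\in\mathcal K\},\qquad\{(\mu_k(Q'_\delta))_{1\le k\le J}:Q'\in\mathcal K\}$$
are convex and compact. Suppose that they are disjoint. Then there is a nonzero polynomial $f$ of degree at most $J$, with $f(0)=0$, such that $\int f\,dQ<\int f\,dQ'_\delta$ for all $Q,Q'\in\mathcal K$. By (22),
$$\int f\,dQ-\int f\,dQ'<2C_1^2\,\delta d\omega^2\,\|F\|_b.$$

Let $u_*$ attain $S(f)$. Consider the two laws of $\mathcal K$ given by $\nu=0$ and by a mass $\frac p2e^{-bu_*}$ at $u_*$. Taken in the appropriate order, they make the left side equal to $pS(f)/2$. By (21), this is impossible when
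$$\delta=c\,\frac{p\,e^{-C\rho\omega}}{d\omega^2}$$
with $c$ small and $C$ large. For this $\delta$, there thus exist $Q,Q'\in\mathcal K$ with $\mu_k(Q)=\mu_k(Q'_\delta)$ for $k\le J$.

We have $Q\{0\}\ge1/2\ge e^{-L}$ and $\mu_k(Q)\le pM^k$ for $k\ge1$. Finally, $d\omega^2\sqrt{L/(d+L)}=dL^2/(d+L)\ge1/2$, so $\delta\le pM/(d+J)$ for $c$ small. Lemma 4 and (18) give the lower bound in (6).

### E. Lower bound in (i)

Take $\rho=0$. If $\ell<7$, then $\kappa\le p/q\le e^7p$, and Part D suffices. Let $\ell\ge7$, so that $p\ge1/2$ and $\ell\le L\le J$. In view of Part D, it remains to apply Lemma 4 with
$$\delta=c\min\{1,\kappa^2/(d\omega^2)\}.\tag{23}$$
For $c$ small, this choice satisfies $\delta\le pM/(d+J)$. This is clear if $d\le L$. If $d>L$, then $\kappa\le CL$ by (3), and so $\kappa^2/(d\omega^2)\le C\sqrt{L/(d+L)}$.

The signal distribution is provided by the following inequality.

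**Lemma 5:** *Let $\xi$ be a standard Cauchy variable and $V=\bar r\sin(\xi/(2J))$. For every polynomial $F$ of degree at most $2J$ and every complex $z$ with $|z|\le\bar r$,*
$$|F(z)|^2\le8e^{8\pi J|z|/\bar r}\,E|F(V)|^2.$$

**Proof:** Put $\zeta=2J\arcsin(z/\bar r)$. The Taylor coefficients of $\arcsin$ are non-negative, so $|\zeta|\le\pi J|z|/\bar r$. The entire function
$$\Psi(x)=F\Big(\bar r\sin\frac x{2J}\Big)\frac{\sin(x-\zeta)}{x-\zeta}$$
is square integrable on $\mathbb R$, has its spectrum in $[-2,2]$ and satisfies $\Psi(\zeta)=F(z)$. Fourier inversion and the Cauchy–Schwarz inequality give
$$|F(z)|^2\le\frac2\pi e^{4|\zeta|}\int_{\mathbb R}|\Psi(x)|^2\,dx.$$
For real $x$,
$$\Big|\frac{\sin(x-\zeta)}{x-\zeta}\Big|\le\frac{2e^{|\zeta|}}{1+|x-\zeta|}\le\frac{2e^{2|\zeta|}}{\sqrt{1+x^2}}.$$
Combining the two bounds proves the lemma. ∎

Let $Q'$ be the equal mixture of the unit mass at $0$ and the law of $V^2/2$. It is carried by $[0,M]$ and has mass $1/2\ge q$ at $0$. Put $R=Q'_\delta$, and let $Q$ be the Gauss–Radau law of $R$, with positive nodes $u_1,\dots,u_J$. The moment conditions of Lemma 4 hold by Appendix A-C. Since $q\ge e^{-L}$, it only remains to prove that $Q\{0\}\ge q$.

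Let $f(u)=\prod_{k=1}^J(1-u/u_k)$. As the quadrature is exact in degree $2J$,
$$Q\{0\}=\int f^2\,dQ=\int f^2\,dR.$$
Take $W=(W_1,W')\in\mathbb R\times\mathbb R^{d-1}$ independent of $V$, and set
$$F_W(z)=f\Big(\tfrac12(z+\sqrt\delta W_1)^2+\tfrac12\delta\|W'\|^2\Big).$$
Then $\int f^2\,dR\ge\frac12EF_W(V)^2$. The polynomial $F_W$ equals $1$ at the complex point $z=\sqrt\delta(-W_1+i\|W'\|)$, whose modulus is $\sqrt\delta\|W\|$.

Put $\beta=\min(d,\ell)/2$ and $\tau=\beta\bar r/(8\pi J)\le\bar r$. Applying Lemma 5 conditionally on $W$, and then (11), we get
$$Q\{0\}\ge\frac{e^{-\beta}}{16}P\big[\delta\|W\|^2\le\tau^2\big]\ge\frac{e^{-\beta}}{32}\min\Big\{1,\frac{\tau^2}{d\delta}\Big\}^{d/2}.\tag{24}$$
By (3), $\tau^2q^{-2/d}\asymp\kappa^2/\omega^2$. For $c$ small in (23), it follows that $\tau^2/(d\delta)\ge1024e\,q^{2/d}$.

If the minimum in (24) equals $1$, the right side is at least $e^{-\ell/2}/32\ge q$, because $\ell\ge7$. Otherwise, it is at least $\frac1{32}e^{-d/2}(1024e)^{d/2}q\ge q$. Lemma 4 therefore applies, which completes the proof of Theorem 1. ∎
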